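# The Privacy Cost of Non-Random Truncation in Poisson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze truncated Poisson sampling when the dropped examples are chosen by their position in the batch instead of uniformly at random. Suppose the sampling rate is $p\le 1/2$, the maximum batch size lies in $[np,\,np+\sqrt{np}]$, and the noise multiplier satisfies $1\le\sigma\le\sqrt{np}$. Under add-remove adjacency, the worst positional rule has per-step squared Hellinger distance $\Theta(p^2/\sigma)$, against $O(p^2/\sigma^2)$ for random truncation. Under zero-out and replace-one adjacency, every positional rule achieves $O(p^2/\sigma^2)$. For rules that may also read the examples, we give an additive $\delta$ term, under add-remove and zero-out adjacency, that is necessary in the large-batch limit.

## 1 Introduction

To run DP-SGD with a fixed batch shape, one can draw a Poisson sample and cut it down to $B$ examples whenever it is too large. Chua et al. [CGK+24] allow any choice of the $B$ survivors and charge the probability of an overflow to $\delta$. Their bound is vacuous unless overflows almost never occur. Ganesh [Gan25] shows that if the survivors are uniformly random, an overflow only doubles the sensitivity, as it does for fixed-size batches [LRKS24]. Later work treats $b$-min-sep sampling [DG26] and removes the doubling by adding dummy examples [FMT26]. Both also truncate uniformly at random.

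Ganesh remarks that the randomness improves privacy slightly. This is accurate for the rule "keep the first $B$", where a new example displaces at most one other. But a pipeline might instead drop whole blocks, or trim the end of each shard. One new example then shifts every later position and can change many survivors. We ask how private such *positional* rules are. To our knowledge this has not been studied. The nearest work on order dependence is [CSVW22], which finds large sensitivities in finite-precision sums and uses a random permutation as one repair.

Let $K$ be the number of dropped examples. A positional rule can have add-remove sensitivity of order $K$. We show that for $p\le 1/2$, $np\ge1$ and $\sigma\ge1$, it behaves no worse than a subsampled Gaussian mechanism with sensitivity of order
$$\Delta=\sqrt{1+\mathbb E\min\{K,\sigma\}}.$$
A rule that drops alternating blocks attains this bound whenever $\sigma\le B\le np+\max\{\sqrt{np},\,np/\sigma\}$. So the effective sensitivity grows with the noise that is meant to hide it.

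For example, fix $(\varepsilon,\delta)$ and take $p\le1/2$, $np\le B\le np+\sqrt{np}$ and $1\le\sigma\le\sqrt{np}$. Then $\Delta^2=\Theta(\sigma)$, and under add-remove adjacency:

- Random truncation supports order $\sigma^2/p^2$ steps [Gan25].
- Every positional rule supports order $\sigma/p^2$ steps, and some support no more. In this range the noise multiplier must be *squared* to recover the guarantee.
- Some rules that read the examples support only $O(1/p)$ steps, as $n\to\infty$ with $p$ and $\sigma$ fixed.

Under zero-out and replace-one adjacency, positional rules lose only a constant factor. Zero-out adjacency, which often stands in for add-remove, can therefore understate the privacy loss by an unbounded factor.

## 2 Problem Statement

A dataset is an ordered list $D=(\mathbf x_1,\dots,\mathbf x_n)$ of vectors of norm at most 1. Under **add-remove** adjacency, $D'$ is obtained by deleting one entry and keeping the others in order. Under **zero-out** and **replace-one** adjacency, one entry is overwritten by $\mathbf 0$ or by another vector of norm at most 1. As in [Gan25], our guarantees are for a given $n=|D|$.

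Let $S=\{s_1<\dots<s_N\}$ contain each index independently with probability $p$. A **truncation rule** maps the list $(\mathbf x_{s_1},\dots,\mathbf x_{s_N})$ to a sublist of length $\min\{N,B\}$. The mechanism $\mathcal M$ releases the sum $F(S)$ of this sublist plus noise $\mathbf z\sim \mathcal N(0,\sigma^2\mathbb I)$.

**Definition 2.1.** A rule is **positional** if there are sets $A_N\subseteq[N]$ with $|A_N|=\min\{N,B\}$ such that
$$F(S)=\sum_{j\in A_N}\mathbf x_{s_j}.$$
The family $(A_N)$ may be random, provided it is independent of the data and the sample. We call $j$ the **rank** of $s_j$.

Throughout, $N'\sim\operatorname{Binom}(n-1,p)$ and
$$\mu=np,\quad K=(N-B)_+,\quad \kappa=\min\{K,\sigma\},\quad \Delta^2=1+\mathbb E\kappa,\quad \eta=\Pr[N'\ge B].$$
The letters $c,C$ denote positive absolute constants, and $C_r$ depends only on $r$. Their values may change between lines. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm.

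### 2.1 Divergences and Two Lemmas

We measure one step by
$$d_r(P,Q)=\Big\|\frac{dQ}{dP}-1\Big\|_{L^r(P)},\qquad \mathsf H^2(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le d_2(P,Q)^2.$$
Section 3.4 converts these into $(\varepsilon,\delta)$ guarantees. For example, the dominating pair of [Gan25] gives $\mathsf H^2\le p^2(e^{4/\sigma^2}-1)$ for random truncation under add-remove adjacency.

With $r'=r/(r-1)$, duality and Cauchy–Schwarz give
$$d_r(P,Q)=\sup\{|\mathbb E_Pg-\mathbb E_Qg| : g\text{ bounded},\ \|g\|_{L^{r'}(P)}\le1\},\tag{1}$$
$$(\mathbb E_Pg-\mathbb E_Qg)^2\le 2\,\mathsf H^2(P,Q)\,(\mathbb E_Pg^2+\mathbb E_Qg^2).\tag{2}$$
For bounded $g$, write $\bar g(\mathbf u)=\mathbb E\,g(\mathbf u+\mathbf z)$ and $[g]_{\mathbf u}=\|g(\mathbf u+\mathbf z)\|_{r'}$. Note that $|\bar g(\mathbf u)|\le[g]_{\mathbf u}$.

**Lemma 2.2.** If $\mathbf u,\mathbf v$ are within distance $R\sigma$ of $\mathbf w$, then
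$$|\bar g(\mathbf u)|\le C_{r,R}\,[g]_{\mathbf w},\qquad |\bar g(\mathbf u)-\bar g(\mathbf v)|\le C_{r,R}\,[g]_{\mathbf w}\,\|\mathbf u-\mathbf v\|/\sigma .$$

*Proof.* For a standard Gaussian vector $\zeta$,
$$\bar g(\mathbf w+\sigma\mathbf a)=\mathbb E\big[g(\mathbf w+\sigma\zeta)\,e^{\langle\mathbf a,\zeta\rangle-\|\mathbf a\|^2/2}\big].$$
For $\|\mathbf a\|\le R$, the exponential weight and its derivative in any unit direction have $L^r$ norms bounded in terms of $r$ and $R$ alone. Apply Hölder's inequality. ∎

The second lemma concerns a uniformly random $M$-subset $\{t_1<\dots<t_M\}$ of $[\ell]$, with $t_{M+1}=\ell+1$. We use the classical rising moments
$$\mathbb E\big[t_j(t_j+1)\cdots(t_j+a-1)\big]=\prod_{u=0}^{a-1}(j+u)\,\frac{\ell+1+u}{M+1+u}.\tag{3}$$
They follow from $\Pr[t_j=t]=\binom{t-1}{j-1}\binom{\ell-t}{M-j}/\binom{\ell}{M}$ and Vandermonde's identity.

**Lemma 2.3.** For $1\le j\le M$ let $U=\dfrac{j/(t_{j+1}-1)}{M/\ell}$. Then $\mathbb E|U-1|\le10/\sqrt j$. If $r\ge2$ is an integer and $j\ge r^2$, then $\|U-1\|_r\le5r/\sqrt j$.

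*Proof.* If $j=M$ then $U=1$, so assume $j<M$. Let $L=t_{j+1}-1$, and write $(x)_a$ for the falling factorial. Given $L$, the first $j$ points form a uniform subset of $[L]$. For $a\le j$, computing in two ways the probability that $1,\dots,a$ are all chosen gives
$$\mathbb E\,\frac{(j)_a}{(L)_a}=\frac{(M)_a}{(\ell)_a}\le\Big(\frac M\ell\Big)^a .$$
The case $a=1$ of the equality shows $\mathbb EU=1$.

Now let $j\ge r^2$ and $a=\lfloor\sqrt j\rfloor$, so that $r\le a\le j/2$. The display gives $\mathbb EU^a\le j^a/(j)_a\le e^{a^2/j}\le e$. Formula (3) gives $\mathbb EU^{-a}\le(j+1)\cdots(j+a)/j^a\le e$. The binomial theorem, applied to $\max\{U,1/U\}^a$, gives
$$(a/r)^r|U-1|^r\le\tbinom ar|U-1|^r\le U^a+U^{-a}.$$
Hence $\|U-1\|_r\le\sqrt{2e}\,r/a\le5r/\sqrt j$. The first claim follows from $r=2$ when $j\ge4$, and from $\mathbb E|U-1|\le2$ otherwise. ∎

## 3 Our Analysis

### 3.1 Add-Remove Adjacency

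**Theorem 3.1.** Let $p\le1/2$, $\mu\ge1$ and $\sigma\ge1$. For any positional rule and any add-remove pair, let $P=\mathcal M(D)$ and $Q=\mathcal M(D')$. For every integer $r\ge2$,
$$d_r(P,Q)\le C_r\,\frac p\sigma\,\big\|\sqrt{1+\kappa}\big\|_r .$$
In particular, $\mathsf H^2(P,Q)\le d_2(P,Q)^2\le Cp^2\Delta^2/\sigma^2$.

The usual couplings [BBG18, Gan25] fix which other examples are sampled, and so shift their ranks. We instead preserve all ranks outside a short window next to the deleted example, and use the randomness of the sample inside the window.

*Proof.* Since $d_r^r$ is jointly convex, we may assume the rule is deterministic. Let $i$ be the deleted index and $\beta=\mathbf 1[i\in S]$. The rule sees only ranks, so $Q$ is the law of $F(S)+\mathbf z$ given $\beta=0$.

Fix $g$ as in (1). Put $G(S)=\bar g(F(S))$ and $W(S)=[g]_{F(S)}$, so that $\|W\|_{r'}\le1$. Then
$$\mathbb E_Pg-\mathbb E_Qg=\frac p{1-p}\,\mathbb E\big[(\beta/p-1)\,G\big].\tag{4}$$

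**The window.** Reversing the dataset and the rule if necessary, assume $n'=n-i+1\ge n/2$. Renumber the indices $i,\dots,n$ as $1,\dots,n'$. Let $t_1<\dots<t_M$ be the sampled ones, and set $t_{M+1}=n'+1$.

For $j\le M$, let $\mathcal G_j$ record the sample to the left of $i$, the number $M$, and $t_{j+1},\dots,t_M$. Given $\mathcal G_j$, the set $\{t_1,\dots,t_j\}$ is a uniform $j$-subset of $[t_{j+1}-1]$. So for $j\ge1$,
$$\Lambda_j:=\mathbb E[\beta/p\mid\mathcal G_j]=\frac{j}{p\,(t_{j+1}-1)} .$$
Two samples consistent with $\mathcal G_j$ have the same size and differ in at most $j$ ranks. Their values of $F$ are therefore within distance $2j$.

Define
$$m=r^2+\min\{K,\lceil\sigma\rceil\},\qquad w=\min\{m,M\},\qquad \Lambda=\Lambda_w,\qquad \lambda=\frac M{pn'},$$
with $\Lambda=0$ if $M=0$. The quantities $m,w,\lambda$ are determined by every $\mathcal G_j$, and $\kappa\le m\le C_r(1+\kappa)$. We split $\beta/p-1$ as $(\beta/p-\Lambda)+(\Lambda-1)$.

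**Inside the window.** The first term vanishes if $M=0$. Otherwise fix $\mathcal G_w$, and let $W_*$ be the minimum of $W$ over the samples consistent with it. Their values of $F$ lie within $2m\le C_r\sigma$ of one another. Apply Lemma 2.2, centered at the value of $F$ at the minimizer. For $j\le w$, it shows that $G$ varies by at most $C_r\,jW_*/\sigma$ once $\mathcal G_j$ is fixed.

Let $j_0=1$ and $j_{u+1}=\min\{2j_u,w\}$, stopping at $w$. Then
$$\beta/p-\Lambda=(\beta/p-\Lambda_1)+\sum_u(\Lambda_{j_u}-\Lambda_{j_{u+1}}).$$
Given $\mathcal G_1$, the first term has mean zero and mean absolute value at most $2\Lambda_1$. Given $\mathcal G_{j_{u+1}}$, the $u$th summand has mean zero, and by Lemma 2.3 its mean absolute value is at most $10\Lambda_{j_{u+1}}/\sqrt{j_u}$.

Multiply each bound by the corresponding variation of $G$, and use $\mathbb E[\Lambda_j\mid\mathcal G_w]=\Lambda$:
$$\big|\mathbb E[(\beta/p-\Lambda)G\mid\mathcal G_w]\big|\le\frac{C_r\Lambda W_*}\sigma\Big(1+\sum_u\sqrt{j_u}\Big)\le\frac{C_r\Lambda W_*\sqrt m}\sigma .$$
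Since $W_*\le W$, Hölder's inequality gives
$$\big|\mathbb E[(\beta/p-\Lambda)G]\big|\le C_r\|\Lambda\sqrt m\|_r/\sigma.\tag{5}$$

**Outside the window.** We compare with the untruncated sum $F_0(S)=\sum_{s\in S}\mathbf x_s$. Let
$$G_0(S)=(1-\kappa/\sigma)\,\bar g(F_0(S)).$$
We claim that $|G-G_0|\le C_rW\kappa/\sigma$. If $K\ge\sigma$, then $G_0=0$ and $|G|\le W$. If $K<\sigma$, then $\|F-F_0\|\le\kappa$, and the claim follows from Lemma 2.2. Hence
$$\big|\mathbb E[(\Lambda-1)(G-G_0)]\big|\le C_r\|(\Lambda-1)\kappa\|_r/\sigma.\tag{6}$$

For $G_0$ we use a coupling. The set $S\cup\{i\}$ has density $\beta/p$ with respect to the law of $S$. Compute $w$ and $t_{w+1}$ for this set, and choose $J$ uniformly in $[t_{w+1}-1]$. Exchange the sampled or unsampled status of the renumbered indices $1$ and $J$, and call the result $S^+$.

The exchange preserves $\mathcal G_w$ and makes $\{t_1,\dots,t_w\}$ uniform. So $S^+$ has density $\Lambda$. Moreover $|S^+\triangle S|\le2$ and $|S^+|-|S|\in\{0,1\}$.

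If $K(S)\ge\sigma$, then $G_0(S)=G_0(S^+)=0$. Otherwise $F_0(S)$ and $F_0(S^+)$ are within $2$ of each other and within $3\sigma$ of $F(S)$, and the factor $1-\kappa/\sigma$ changes by at most $1/\sigma$. By Lemma 2.2,
$$\big|\mathbb E[(\Lambda-1)G_0]\big|=\big|\mathbb E[G_0(S^+)-G_0(S)]\big|\le C_r\,\mathbb EW/\sigma\le C_r/\sigma.\tag{7}$$

**Collecting terms.** If $w=M$, then $\Lambda=\lambda$. Otherwise $w=m\ge r^2$ and Lemma 2.3 applies. In both cases, the $L^r$ norm of $\Lambda-\lambda$ given $\mathcal G_M$ is at most $5r\lambda/\sqrt m$. So the norms in (5) and (6) are at most
$$C_r\|\lambda\sqrt m\|_r+\|(\lambda-1)m\|_r\le C_r\big(\|\sqrt m\|_r+\|(\lambda-1)m\|_r\big).$$

The variable $m$ is a nondecreasing, 1-Lipschitz function of $N$. Let $m_0\le C_r\mu$ be its value at $N=\lfloor\mu\rfloor$. Since $pn'\ge\mu/2\ge1/2$, standard binomial moment bounds give $\|\lambda-1\|_{2r}\le C_r/\sqrt\mu$ and $\|m\|_{2r}\le m_0+C_r\sqrt\mu$. Thus
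$$\|(\lambda-1)m\|_r\le C_r(m_0/\sqrt\mu+1)\le C_r\sqrt{m_0}\le C_r\|\sqrt m\|_r .$$
The last step uses $\Pr[N\ge\lfloor\mu\rfloor]\ge1/2$ [KB80]. Substituting (5)–(7) into (4) proves the theorem. ∎

**Extension to microbatching:** Let $F$ be any function of the sampled list that moves by at most 2 when one entry is replaced. For $p\le1/2$ and $1\le\sigma\le\mu$, the same proof applies with $\kappa=\sigma$, $m=r^2+\lceil\sigma\rceil$ and $G_0=0$. It gives $d_r(P,Q)\le C_r\,p/\sqrt\sigma$. This covers sums of clipped gradients of microbatches formed from consecutive sampled examples. One insertion can change every microbatch, yet the bound does not depend on their number.

### 3.2 Tightness of the Add-Remove Bound

**Theorem 3.2.** Let $p\le1/2$, $\mu\ge1$ and $1\le\sigma\le B\le\mu+\max\{\sqrt\mu,\ \mu/\sigma\}$. There are a deterministic positional rule and an add-remove pair of datasets in $\mathbb R^2$ such that
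$$\mathsf H^2(\mathcal M(D),\mathcal M(D'))\ge c\,p^2\Delta^2/\sigma^2 .$$

Among the first $k$ sampled examples, ranks can be predicted to within about $\sqrt k$. If the rule drops alternating blocks of that length, one insertion pushes an example across each of about $\sqrt k$ block boundaries. The adversary can choose the data so that these changes add up. The examples involved contribute sampling noise of order at most $k$, which is harmless while $k\le\sigma$.

Let $k=\min\{\sigma,\ \sqrt\mu+(\mu-B)_+\}$. Then $k\le2\mu$ and $\mathbb E\kappa\le\min\{\sigma,\mathbb EK\}\le k$. We first collect the binomial estimates we need.

**Lemma 3.3.** Let $\psi(j)=\exp(-(B-j)_+^2/4\sigma^2)$. There are absolute constants $k_0,c_0,C_0>0$ such that, under the hypotheses of Theorem 3.2, $k\ge k_0$ implies:

- (a) $\Pr[N'\ge B+k]\ge c_0\eta>0$.
- (b) $\mathbb E\kappa\le C_0\eta k$.
- (c) $\mathbb E\psi(N')\le C_0\eta$.
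- (d) $\mathbb E[(N'+1-\mu)^2;\,N'\ge B]\le C_0\eta\mu^2/k$.

*Proof.* Suppose first that $B\le\mu+\sqrt\mu$. Then $B+k\le\mu+2\sqrt\mu$. Since $\mu\ge k_0/2$ is large and $p\le1/2$, the Berry–Esseen theorem gives $\eta\ge\Pr[N'\ge B+k]\ge c_0$. This proves (a)–(c). For (d), use $\mathbb E(N'+1-\mu)^2\le2\mu\le4\mu^2/k$.

Otherwise $\mu+\sqrt\mu<B\le\mu+\mu/\sigma$, so $k=\sigma<\sqrt\mu$. Part (b) holds because $\Pr[N>B]\le\eta$. The probabilities $f(j)=\Pr[N'=j]$ satisfy
$$\frac{f(j)}{f(j-1)}=1-\frac{j-\mu}{j(1-p)} .$$
Let $s=\lceil\sigma\rceil$. For $j\le B+2s\le\mu+5\mu/\sigma$, this ratio is at least $1-10/\sigma\ge e^{-20/\sigma}$. Therefore $\Pr[B\le N'<B+s]\le e^{40}\Pr[N'\ge B+s]$, which gives (a).

The same bound gives $\sigma f(B)\le C\eta$. Part (c) follows from
$$\sum_{u\ge1}f(B-u)\,e^{-u^2/4\sigma^2}\le f(B)\sum_{u\ge1}e^{20u/\sigma-u^2/4\sigma^2}\le C\sigma f(B).$$

Finally, for $j\ge j_*=\lceil\mu+\mu/\sigma\rceil$ the ratio is at most $\mu/j\le\sigma/(\sigma+1)$. So $\mathbb E(N'-j_*)_+^2\le C\sigma^2\eta$. The left side of (d) is then at most $C\eta(\mu^2/\sigma^2+\sigma^2)\le C\eta\mu^2/\sigma^2$. ∎

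*Proof of Theorem 3.2.* First consider the rule that keeps the first $B$ examples. Let the deleted example be a unit vector at the front, and let all others be zero. Taking $g$ in (2) to be the coordinate along that vector gives $\mathsf H^2\ge p^2/(6\sigma^2)$. This proves the theorem when $k$ is bounded by a constant. For larger $k$, by (b) it remains to find an instance with $\mathsf H^2\ge cp^2\eta k/\sigma^2$.

**The rule.** Let $c_1=\min\{1/160,\ c_0/(600C_0)\}$, and assume $k\ge\max\{k_0,1/c_1\}$. Put $h=\lfloor\sqrt{c_1k}\rfloor$ and $b=160h$. Then $hb\le k\le\sigma\le B$.

Call a rank *protected* if it lies in $(ab,(a+1)b]$ for some odd $a$ with $1\le a<2h$. The rule drops the $K$ smallest unprotected ranks. This is possible because only $hb\le B$ ranks are protected.

**The data.** Index the examples by $0,\dots,n-1$. The deleted example is $\mathbf x_0=\mathbf 0$. For $s\ge1$ let $\mathbf x_s=(\xi_s,1)/\sqrt2$, where
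$$\xi_s=\begin{cases}(-1)^{a+1}&\text{if }|ps-ab|<b/2\text{ for some }a\in\{1,\dots,2h\},\\0&\text{otherwise.}\end{cases}$$
Let $s_1<\dots<s_{N'}$ be the sampled indices other than $0$, and set $s_0=0$ and $\xi_0=0$. Let $(y_1,y_2)$ be $\sqrt2$ times the output. We test with
$$g=y_1\cdot\mathbf 1[y_2\ge B].$$

Rank 1 is dropped in every overflow. So the noiseless value of $y_2$ is $\min\{N',B\}$, whether or not example $0$ is sampled. Given the sample, $\Pr[y_2\ge B]$ is at most $\psi(N')$, and it equals $1/2$ if $N'\ge B$.

**The signal.** If $N'<B$, sampling example $0$ changes nothing. Suppose $N'\ge B$. Let $q=\min\{h,\lfloor(N'-B)/b\rfloor\}$ and $v=N'-B-qb$.

- Without example $0$, the rule drops $s_j$ for $j$ in the intervals $(2ab,(2a+1)b]$, $0\le a<q$, and in $(2qb,2qb+v]$.
- With example $0$, it drops $s_j$ for $j$ in the intervals $[2ab,(2a+1)b)$, $0\le a<q$, and in $[2qb,2qb+v]$.

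So sampling example $0$ changes the noiseless value of $y_1$ by exactly
$$X=\sum_{a=1}^{2q}(-1)^{a+1}\xi_{s_{ab}} .$$

Call $N'$ *typical* if $|N'+1-\mu|\le\mu/(10h)$. Condition on a typical $N'\ge B$, and let $\gamma=\mu/(N'+1)$, so that $|\gamma-1|\le1/(9h)$. By (3), $ps_j$ has mean $j\gamma$ and variance at most $j\gamma^2$. For $j=ab\le2hb$, the mean is within $b/4$ of $ab$ and the variance is at most $2.5hb$. Chebyshev's inequality gives
$$\Pr\big[\,|ps_{ab}-ab|\ge b/2\ \big|\ N'\big]\le40h/b=1/4 .$$
Each summand of $X$ therefore has conditional mean at least $1/2$, and $\mathbb E[X\mid N']\ge q$.

We always have $|X|\le2h$, and $q=h$ when $N'\ge B+k$. By (d) and Markov's inequality,
$$\Pr[N'\ge B,\ N'\text{ not typical}]\le100C_0c_1\eta\le c_0\eta/6.$$
Together with (a), this yields
$$\mathbb E_Pg-\mathbb E_Qg=\frac p2\,\mathbb E[X;\,N'\ge B]\ge\frac p2\Big(hc_0\eta-3h\cdot\frac{c_0\eta}6\Big)=\frac{c_0}4\,ph\eta,$$
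where $P=\mathcal M(D)$ and $Q=\mathcal M(D')$.

**The noise.** At most $3\sigma/p$ indices have $\xi_s\ne0$. Let $V$ count the sampled ones. Given $N'$, the variable $V$ is hypergeometric, with mean at most $6\sigma N'/\mu$ and variance at most its mean. So under either dataset,
$$\mathbb Eg^2\le\mathbb E\big[(V^2+2\sigma^2)\psi(N')\big]\le C\sigma^2\,\mathbb E\big[(1+(N'/\mu)^2)\psi(N')\big]\le C\sigma^2\eta .$$
The last step uses (c) on the event $N'<B\le2\mu$, and (d) on its complement. Now (2) gives $\mathsf H^2\ge cp^2h^2\eta/\sigma^2\ge cp^2\eta k/\sigma^2$. ∎

**The size of $\Delta$:** Under the hypotheses of Theorem 3.2, parts (a) and (b) show that $\Delta^2=\Theta(1+\eta k)$. If $\sigma\le\sqrt\mu$, then $k=\sigma$, and the worst case over positional rules and datasets is
$$\mathsf H^2=\Theta\Big(\frac{p^2}{\sigma^2}+\frac{\eta\,p^2}{\sigma}\Big).$$
If also $B\le\mu+\sqrt\mu$, this is $\Theta(p^2/\sigma)$.

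**Limits of the result:** We have not optimized constants, so the theorems determine rates and do not supply a numerical accountant. We make no tightness claim outside the range of $B$ in Theorem 3.2. Shuffling each sampled batch before truncating it restores the guarantee of [Gan25] for any positional rule.

### 3.3 Zero-Out and Replace-One Adjacency

The attack above exposes an example whose vector is zero, purely through the position it occupies. The other two adjacencies do not try to hide this.

**Theorem 3.4.** Let $p\le1/2$, $\mu\ge1$ and $\sigma\ge1$. For any positional rule, any zero-out or replace-one pair, and any integer $r\ge2$,
$$d_r(\mathcal M(D),\mathcal M(D'))\le C_r\,p/\sigma .$$

*Proof.* Use the notation of Theorem 3.1, with $i$ the altered index and $m=r^2$. Let $F'$ and $G'$ be the analogues of $F$ and $G$ for $D'$. Then $\|F-F'\|\le2\beta$, so Lemma 2.2 gives $|G-G'|\le C_r\beta W_*/\sigma$. Since $W_*$ is determined by $\mathcal G_w$,
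$$\mathbb E[\beta W_*]=p\,\mathbb E[\Lambda W_*]\le p\|\Lambda\|_r\le C_r\,p\|\lambda\|_r\le C_r\,p .$$
The claim follows from (1). ∎

### 3.4 Accounting over Many Steps

Consider $T$ steps with fresh samples and noise. Each example's vector may depend on that example and on earlier outputs, as in DP-SGD.

**Theorem 3.5.** Let $p\le1/2$, $\mu\ge1$ and $\sigma\ge1$. Put $\rho=Tp^2\Delta^2/\sigma^2$ for add-remove adjacency, and $\rho=Tp^2/\sigma^2$ for the other two. Let $\delta\in(0,1)$.

1. With any positional rule, the $T$ steps are $(0,C\sqrt\rho)$-DP.
2. Let $\alpha=2+\sqrt{\log(1/\delta)/\rho}$. With any positional rule and any integer $r\ge2$, they are $(\varepsilon,\delta+\delta')$-DP for
$$\varepsilon=C\big(\rho+\sqrt{\rho\log(1/\delta)}\big),\qquad\delta'=C_r\,\alpha^2\rho\,(\alpha p/\sqrt\sigma)^{r-2}.$$
3. Under add-remove adjacency and the hypotheses of Theorem 3.2, some positional rule is $(\varepsilon,\delta)$-DP only if $\varepsilon\ge c\rho-\log\frac1{1-\delta}$.

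*Proof.* Fix the earlier outputs, and let $Z=dQ/dP-1$ for the next step. Theorems 3.1 and 3.4, together with $1+\kappa\le2\sigma$, give $\mathbb E_PZ^2\le v$ and $\mathbb E_P|Z|^r\le v_r$, where
$$Tv=C\rho,\qquad Tv_r=C_r\,\rho\,(p/\sqrt\sigma)^{r-2}.$$
Part 1 follows from $\mathrm{KL}(Q\|P)\le v$, the chain rule and Pinsker's inequality.

For part 2, call a step *good* if $|Z|\le1/(2\alpha)$. By Markov's inequality, a step is bad with probability at most $2(2\alpha)^rv_r$ under either dataset. The union bound over the steps accounts for $\delta'$.

On a good step, Taylor's theorem gives $(1+Z)^\tau\le1+\tau Z+2\alpha^2Z^2$ for $\tau\in\{\alpha,1-\alpha\}$. Also $|\mathbb E_P[Z;\text{good}]|=|\mathbb E_P[Z;\text{bad}]|\le2\alpha v$. So $\mathbb E_P[(1+Z)^\tau;\text{good}]\le1+4\alpha^2v$. The likelihood ratio $L=\prod_t(1+Z_t)$ of the transcript thus satisfies
$$\mathbb E_D[L^\tau;\text{ all steps good}]\le e^{4\alpha^2Tv}.$$
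On the event that all steps are good, the probabilities of $L>e^\varepsilon$ under $D'$ and of $L<e^{-\varepsilon}$ under $D$ are therefore at most $e^{4\alpha^2Tv-(\alpha-1)\varepsilon}$. This is at most $\delta$ for the stated $\varepsilon$.

For part 3, repeat the instance of Theorem 3.2 at every step. The two transcripts satisfy $1-\mathrm{TV}\le(1-\mathsf H^2/2)^T\le e^{-c\rho}$. On the other hand, $(\varepsilon,\delta)$-DP implies $1-\mathrm{TV}\ge(1-\delta)e^{-\varepsilon}$. ∎

For fixed $(\varepsilon,\delta)$, and in the range of Theorem 3.2, parts 1 and 3 place the add-remove threshold for positional rules at $T=\Theta(\sigma^2/(p^2\Delta^2))$.

### 3.5 Rules That Read the Examples

Finally, let the rule depend on the sampled examples themselves. An overflow can then reveal an example outright, but only on a step where that example was sampled.

**Theorem 3.6.** Consider add-remove or zero-out adjacency, and let $\omega=1-(1-p\eta)^T\le Tp\eta$.

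1. If $T$ steps of the untruncated mechanism are $(\varepsilon,\delta)$-DP, then $T$ steps with any truncation rule are $(\varepsilon,\delta+\omega)$-DP.
2. Fix $p\in(0,1)$, $\sigma$, $T$ and $\varepsilon$, and let $n\to\infty$ with $B\ge n^{1/4}$. For some rule, $T$ steps are $(\varepsilon,\delta)$-DP only if $\delta\ge\omega-o(1)$.

*Proof.* A pair of distributions *dominates* another if every $(\varepsilon,\delta)$-indistinguishability bound for the first, with $\varepsilon\in\mathbb R$, also holds for the second. We use three facts from [ZDW22]:

- Domination is preserved by reversing both pairs.
- Products of dominating pairs dominate adaptive compositions.
- The untruncated step is dominated by $P_0=(1-p)\mathcal N(0,\sigma^2)+p\mathcal N(1,\sigma^2)$ and $Q_0=\mathcal N(0,\sigma^2)$. This pair is attained when all other vectors are zero.

For part 1, condition on which other examples are sampled at each step. A step with fewer than $B$ of them is not truncated, so it is dominated by $(P_0,Q_0)$. There are $J\sim\operatorname{Binom}(T,\eta)$ remaining steps. On each of these, the two output laws agree unless the differing example is sampled. Such a step is a post-processing of the pair $(\operatorname{Bern}(p),-\operatorname{Bern}(p))$.

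All $J$ of these variables vanish with probability $(1-p)^J$ under either dataset. The conditional guarantee is therefore $(\varepsilon,\delta+1-(1-p)^J)$ in both directions. Averaging over $J$ gives part 1.

For part 2, let $D$ consist of one $-1$, then $\ell=\lfloor n^{1/4}\rfloor$ ones, then zeros. Obtain $D'$ by deleting or zeroing the $-1$. If the sample contains a $-1$, the rule keeps zeros in preference to other values. Otherwise it keeps ones in preference.

Under $D'$, all $T$ outputs exceed $\ell p/2$ with probability $1-o(1)$. Under $D$, the noiseless sum is $0$ whenever the $-1$ and at least $B$ zeros are sampled. At each step this has probability at least $p\Pr[N'\ge B+\ell]=p\eta-o(1)$, since every atom of $N'$ has mass $O(n^{-1/2})$. So under $D$, some output is below $\ell p/2$ with probability at least $\omega-o(1)$. ∎

**Comparison with the earlier bound:** The additive term in [CGK+24] is $T(1+e^\varepsilon)\Pr[N>B]$. Since $p\eta=\mathbb E[N/n;\,N>B]$, part 1 removes the factor $1+e^\varepsilon$ and weights each overflow by the fraction of the dataset that was sampled.

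## References

- [BBG18] B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS, 2018.
- [CGK+24] L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha and C. Zhang. Scalable DP-SGD: Shuffling vs. Poisson subsampling. NeurIPS, 2024.
- [CSVW22] S. Casacuberta, M. Shoemate, S. Vadhan and C. Wagaman. Widespread underestimation of sensitivity in differentially private libraries and how to fix it. arXiv:2207.10635, 2022.
- [DG26] A. Dong and A. Ganesh. Privacy amplification for BandMF via $b$-min-sep subsampling. arXiv:2602.09338, 2026.
- [FMT26] V. Feldman, A. McMillan and K. Talwar. Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139, 2026.
- [Gan25] A. Ganesh. Tighter privacy analysis for truncated Poisson sampling. arXiv:2508.15089, 2025.
- [KB80] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. Statistica Neerlandica 34, 1980.
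- [LRKS24] C. J. Lebeda, M. Regehr, G. Kamath and T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769, 2024.
- [ZDW22] Y. Zhu, J. Dong and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.
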